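\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{xspace}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RtoL}{\textnormal{RevtoL}\xspace}
\newcommand{\ALG}{\textnormal{ALG}\xspace}
\newcommand{\OPT}{\textnormal{OPT}\xspace}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Revoke-to-the-Left on General Intervals in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Revoke-to-the-Left is the online interval selection algorithm that resolves every conflict in favor of the interval that ends first. In the random order model its competitive ratio on a simple chain is known to be $2(1-1/\sqrt e)$. We show that on intervals of arbitrary lengths it is not constant competitive in this model: over inputs with a given value of \OPT and any number of intervals, the worst-case expected size of its solution is $\Theta(\OPT^{2/3})$. If the lengths lie in $[1,k]$ for an integer $k$, its competitive ratio is between $(k+1)^{-1-1/k}$ and $1/(k+1)$. In particular it does not beat $1/2$ on unit intervals, which settles a case left open by Borodin and Karavasilis. The upper bounds come from inputs on which the algorithm simulates Hammersley's process for longest increasing subsequences.
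\end{abstract}

\section{Introduction}

An input $I$ of Online Interval Selection is a finite multiset of intervals, revealed one at a time. The algorithm keeps a selection of pairwise non-overlapping intervals, where two intervals overlap if their interiors meet. It may accept a new interval and revoke the selected intervals in its way, but a rejected or revoked interval is lost for good. The goal is to end with as many intervals as possible.

In the \emph{random order model}, an adversary fixes $I$ and the intervals are revealed in a uniformly random order. We write $\ALG(I)$ for the expected size of the final selection of an algorithm \ALG, and $\OPT(I)$ for the largest number of pairwise non-overlapping intervals in $I$. The \emph{competitive ratio} of \ALG on a class of inputs is the supremum of those $\rho$ for which $\rho\cdot\OPT(I)-\ALG(I)$ is bounded above on the class.

Write an interval $J$ as $[s(J),f(J)]$. We say that $J$ is \emph{blocked} if some selected interval $J'$ satisfies $s(J)<f(J')<f(J)$. The algorithm Revoke-to-the-Left (\RtoL) rejects an arriving interval if it is blocked, and otherwise accepts it and revokes whatever it overlaps. Up to ties this is the rule of Faigle and Nawijn \cite{FN95}, which is optimal when intervals arrive in order of their left endpoints. For unit intervals in adversarial order, the best deterministic ratio is $1/2$ \cite{BK23}. Borodin and Karavasilis \cite{BK23} showed that random order does not improve on this for deterministic memoryless algorithms that decide from the local conflict, with one possible exception. The exception is the one-directional algorithm, that is, \RtoL or its mirror image. Recently, Li, Lavasani and Pankratov \cite{LLP26} proved that \RtoL has ratio $2(1-1/\sqrt e)$ in random order on a \emph{simple chain}, a set of unit intervals whose overlap graph is a path. The case of arbitrary unit intervals was left open, see also \cite[footnote 1]{BK24}.

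Our starting point is a remark in \cite{LLP26}. The authors define \RtoL for intervals of all lengths, and they expect it to be a better choice than the greedy algorithm without revoking once the input is more general than a chain. We ask what \RtoL actually guarantees on such inputs. To our knowledge this has not been studied for unequal lengths. There are two natural points of comparison. The greedy algorithm can be held to $1+o(1)$ intervals, by many copies of one interval that covers all the others. On the other hand, the algorithm that revokes an interval only for one contained in it has ratio at least $2/5$ on all inputs in random order \cite{BK24}.

We show that \RtoL lies strictly between the two. It always selects at least $\OPT^{2/3}/26$ intervals in expectation, and this is tight up to the constant factor for every value of \OPT (Theorem \ref{thm:general}). When the lengths lie in $[1,k]$ for an integer $k$, its ratio is between $(k+1)^{-1-1/k}$ and $1/(k+1)$, hence asymptotic to $1/k$ (Theorem \ref{thm:bounded}). This upper bound uses only the lengths $1$ and $k$. For $k=1$ it removes the exception in \cite{BK23}: the one-directional algorithm does not beat $1/2$ either. By contrast, a streaming algorithm, which may store overlapping intervals, can reach $0.7401$ on unit intervals in random order \cite{ADH26}.

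The bad inputs consist of a chain of frequently repeated intervals laid over a row of disjoint, rarely repeated ones. When a rare interval is accepted, the selected intervals on its right slide to the left and revoke a rare interval accepted earlier. This is a form of Hammersley's process \cite{AD95}. At one point we use the method of sources and sinks for that process, due to Cator and Groeneboom \cite{CG05}, with discrete versions in \cite{BEGG15,Ger23}. We include a proof of the statement we need.

Our bad inputs contain far more than polynomially many intervals in terms of \OPT. It would be interesting to find the worst-case ratio as a function of the number of intervals. We also do not determine the exact ratio on unit intervals, which our bounds place between $1/4$ and $1/2$.

\section{Revoke-to-the-Left on intervals of bounded length}

We first consider inputs in which the lengths differ by a bounded factor.

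\begin{theorem}\label{thm:bounded}
Let $k\ge1$ be an integer. In the random order model, the competitive ratio $\rho_k$ of \RtoL on inputs with all lengths in $[1,k]$ satisfies
\[
(k+1)^{-1-1/k}\le\rho_k\le\frac1{k+1}.
\]
The upper bound holds already for inputs in which every length is $1$ or $k$.
\end{theorem}

We generate the random order by giving the intervals independent uniform arrival times in $[0,1]$. If $J$ is not blocked, every selected interval that overlaps $J$ contains the points just left of $f(J)$, so there is at most one. Thus an acceptance is either a \emph{creation}, which revokes nothing, or a \emph{replacement} of one interval by another that ends no later. The size of the selection equals the number of creations so far, and never decreases.

\begin{lemma}\label{lem:left}
For every real $x$, the selected intervals with right endpoint less than $x$ are determined, at all times, by the past arrivals of intervals with right endpoint less than $x$.
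\end{lemma}

\begin{proof}
An interval can be blocked or revoked only by an interval that ends no later than it does.
\end{proof}

We now describe a construction that will give the upper bounds in both sections. Fix an integer $K\ge2$. Divide the \emph{cells} $1,\dots,M$ into $b\ge K$ nonempty \emph{blocks} of consecutive cells, numbered from left to right. Let $\beta(q)$ be the number of the block containing $q$, and put $\beta(0)=0$. Let $\nu(p)$ be the first cell of block $\beta(p)+K$, or $\infty$ if there is no such block. Define \emph{short} and \emph{long} intervals by
\begin{align*}
O_q&=\left[q-\tfrac13,\ q+\tfrac13\right] &&\text{for }1\le q\le M,\\
D_{p,q}&=\left[p+\tfrac34,\ q+\tfrac{p}{4M}\right] &&\text{for }0\le p<q\le M\text{ with }\beta(q)=\beta(p)+K.
\end{align*}
We say that $O_q$ occupies the cell $q$ and that $D_{p,q}$ occupies the cells $p+1,\dots,q$, of which there are at least two. Both have \emph{position} $q$. Two of these intervals overlap if and only if they occupy a common cell. Their right endpoints are distinct and are ordered first by position. Within position $q$, the intervals $D_{p,q}$ come in increasing order of $p$, and $O_q$ comes last. See Figure \ref{fig:input}.

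\begin{figure}[ht!]
\centering
\begin{tikzpicture}[xscale=1.4,yscale=.6]
\foreach \q in {1,...,8} {\draw[|-|] (\q-.45,2) -- (\q+.45,2) node[midway,above] {$O_{\q}$};}
\foreach \q in {2,4,6,8} {\draw[|-|,very thick] (\q-1.08,1.2) -- (\q,1.2);}
\foreach \q in {3,5,7} {\draw[|-|] (\q-1.08,.4) -- (\q,.4);}
\end{tikzpicture}
\caption{The construction for $K=2$ and blocks of one cell, not to scale. The long intervals form a simple chain, and the thick ones are selected initially. After $O_3$ arrives and the selection settles, the selected positions have changed from $2,4,6,8$ to $2,3,5,7$.}\label{fig:input}
\end{figure}

A long interval is \emph{available} if it is neither selected nor blocked. A selection is \emph{stable} if no long interval is available. To \emph{settle} a selection, we repeatedly present to \RtoL the available long interval with the largest right endpoint, until the selection is stable. Every change of the selection decreases the sorted list of its right endpoints, padded with $\infty$, in lexicographic order. So no selection is ever revisited, and settling terminates. We denote the positions of a selection by $p_1<\dots<p_N$, and put $p_0=0$.

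\begin{lemma}\label{lem:settle}
(i) In a stable selection, the $i$-th interval is either $D_{p_{i-1},\nu(p_{i-1})}$ or a short interval with $p_i<\nu(p_{i-1})$. Moreover $\nu(p_N)=\infty$.

(ii) If any selection with positions $p_1,\dots,p_N$ is settled, the first $N$ positions become
\begin{equation}\label{eq:settle}
p'_i=\min\{p_i,\ \nu(p'_{i-1})\},\qquad p'_0=0,
\end{equation}
and all further selected intervals are long.
\end{lemma}

\begin{proof}
(i) A long interval that occupies only cells after $p_{i-1}$ has position at least $\nu(p_{i-1})$. So the $i$-th interval is short if $p_i<\nu(p_{i-1})$. Otherwise $D_{p_{i-1},\nu(p_{i-1})}$ ends no later than the $i$-th interval and starts after all earlier ones end. Hence it is not blocked, and by stability it is selected. Likewise, if $\nu(p_N)$ were finite, $D_{p_N,\nu(p_N)}$ would be available.

(ii) We claim that settling performs creations only to the right of all selected intervals. Let $D=D_{p,q}$ be the interval presented. Suppose that it overlaps no selected interval, and that $J$ is the first selected interval on its right. Then $q<M$. There is a long interval $D'=D_{r,q+1}$ with $r\ge p$: take $r=p$ if $\beta(q+1)=\beta(q)$, and any cell of block $\beta(p)+1$ otherwise. Since $D'$ occupies $q$, it is not selected. The selected intervals left of $D$ end before $D'$ starts. The interval $J$ does not occupy $q$, so it is $O_{q+1}$ or has position greater than $q+1$, and in both cases it ends after $D'$. Thus $D'$ is available, contrary to the choice of $D$.

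By the claim, the selected intervals keep their indices under replacements, so $p'_i\le p_i$. By (i), $p'_i\le\nu(p'_{i-1})$. If the latter inequality is strict, the final $i$-th interval is short. Then it was never replaced, and $p'_i=p_i$.
\end{proof}

Give each cell $q$ a rate $\lambda_q$, and let copies of the intervals $O_q$ arrive during $[0,1]$ as independent Poisson processes of these rates. In the \emph{ideal run}, \RtoL receives these arrivals, and the selection is settled instantly at time $0$ and after each of them. To imitate this by a real input, number the long intervals $1,2,\dots$ by increasing right endpoint. Let $I_R$ be the random input with $\mathrm{Poisson}(\lambda_q)$ copies of $O_q$ and $\mathrm{Poisson}(R^r)$ copies of the $r$-th long interval, all independent.

\begin{lemma}\label{lem:ideal}
As $R\to\infty$ with the other parameters fixed, $\E\,\RtoL(I_R)$ tends to the expected final size of the ideal run.
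\end{lemma}

\begin{proof}
With uniform arrival times, the copies of the intervals of $I_R$ arrive as independent Poisson processes. Use the same short arrivals in both runs. The arrival of a long interval that is not available changes nothing. Suppose that the selection is unstable and $r$ is the largest number of an available interval. For $R\ge2$, the short intervals and the other available intervals have total rate at most $\sum_q\lambda_q+2R^{r-1}$. So interval $r$ arrives before all of them with probability $1-O(1/R)$, and the selection changes within expected time $1/R$.

The number of changes is bounded independently of $R$. Hence, with probability $1-O(1/R)$, every step from an unstable selection is the one prescribed by settling, and no short interval arrives while the selection is unstable. In that case the two runs end with the same selection, unless the real run is unstable during the whole period after the last short arrival (all of $[0,1]$ if there is none). This has probability $o(1)$, because the length of that period is positive and does not depend on $R$, while the total unstable time has mean $O(1/R)$. Both final sizes are at most $M$, and the lemma follows.
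\end{proof}

In a stable selection, place $z_i=K-(\beta(p_i)-\beta(p_{i-1}))$ \emph{tokens} on the cell $p_i$. By Lemma \ref{lem:settle}, $z_i=0$ if the $i$-th interval is long, and $1\le z_i\le K$ if it is short. In particular, the ideal run starts with no tokens. Let $Z(x)$ be the number of tokens on the cells $1,\dots,x$, and let
\[
H_i=z_1+\dots+z_i=Ki-\beta(p_i).
\]
Taking $i=N$ gives
\begin{equation}\label{eq:size}
N\le\frac{b+Z(M)}K .
\end{equation}
Call a cell $j$ \emph{exposed} if $p_{i-1}<j<p_i$ for some $i$ such that the $i$-th interval is short. The cells exposed by one short interval lie in at most $K$ blocks. The next proposition describes the ideal run in terms of tokens.

\begin{proposition}\label{prop:tokens}
Suppose that $O_j$ arrives in the ideal run.

(i) If $j$ is the position of a selected interval, nothing changes.

(ii) If $j$ is exposed, $Z(x)$ is unchanged for $x<j$ and increases by at most $K$ for $x\ge j$.

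(iii) Otherwise $Z(x)$ is unchanged for $x<j$, and for some $d\in\{1,\dots,K\}$,
\begin{equation}\label{eq:pull}
Z(x)\leftarrow\max\{Z(x),\ Z(j-1)+d\}\qquad\text{for all }x\ge j.
\end{equation}
\end{proposition}

\begin{proof}
(i) Here $O_j$ is blocked by a long interval, or replaces a copy of itself.

(ii) The arrival is a creation. We have $p_{i-1}<j<p_i<\nu(p_{i-1})\le\nu(j)$, so by \eqref{eq:settle} settling moves nothing. The cells $j$ and $p_i$ now carry $z_i+K$ tokens together, at most $K$ of them on $j$.

(iii) If $j>p_N$, then $O_j$ is created, stays selected since $\nu(p_N)=\infty$, and receives between $1$ and $K$ tokens. This agrees with \eqref{eq:pull}. Otherwise $p_{i-1}<j<p_i=\nu(p_{i-1})$ for some $i$, and $O_j$ replaces the long $i$-th interval. It receives $d=\beta(p_i)-\beta(j)\in\{1,\dots,K\}$ tokens. For $h>i$, \eqref{eq:settle} gives $\beta(p'_h)=\min\{\beta(p_h),\beta(p'_{h-1})+K\}$, that is, $H'_h=\max\{H_h,H'_{h-1}\}$. Therefore
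\begin{equation}\label{eq:labels}
H'_h=\max\{H_h,\ H_{i-1}+d\}\qquad\text{for }i\le h\le N .
\end{equation}
An interval of index $h>i$ that carries tokens after settling is short, so it has not moved. Hence \eqref{eq:labels} implies \eqref{eq:pull}.
\end{proof}

We call an arrival of type (ii) an \emph{insertion}. A sequence of short arrivals is \emph{increasing} if both its times and its cells strictly increase. Let $\Lambda$ be the length of a longest increasing sequence within a given set of cells and a given period, in which $\theta$ arrivals are expected. The expected number of increasing sequences of length $\ell$ is at most $\theta^\ell/(\ell!)^2$, which gives the standard bound
\begin{equation}\label{eq:lis}
\Pr[\Lambda\ge\ell]\le\left(e^2\theta/\ell^2\right)^{\ell}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Let $K=k+1$. For the upper bound, take $M$ blocks of one cell each, all of rate $\lambda$. With $\varepsilon=1/(10M)$, redraw the intervals as
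\[
O_q=\left[q(1+\varepsilon)-\tfrac12,\ q(1+\varepsilon)+\tfrac12\right],\qquad
D_{q-K,q}=\left[q(1-\varepsilon)-k,\ q(1-\varepsilon)\right].
\]
The lengths are now $1$ and $k$. The overlaps and the order of the right endpoints are as before, so \RtoL behaves as before.

Let $Z_t$ be the function $Z$ at time $t$ of the ideal run, and $B_t$ the number of insertions up to time $t$. Let $\Lambda_t(x)$ be the length of a longest increasing sequence up to time $t$ in the cells $1,\dots,x$. Then
\[
Z_t(x)\le K\Lambda_t(x)+KB_t .
\]
This follows from Proposition \ref{prop:tokens} by induction over the arrivals, since an arrival at $j$ extends every earlier increasing sequence in the cells $1,\dots,j-1$. At time $t$ at most $KZ_t(M)$ cells are exposed, so
\[
\E Z_t(M)\le K\,\E\Lambda_1(M)+\lambda K^2\int_0^t\E Z_u(M)\,du .
\]
By Gr\"onwall's inequality and \eqref{eq:lis}, $\E Z_1(M)\le Ke^{\lambda K^2}\E\Lambda_1(M)=O(\sqrt M)$ for fixed $k$ and $\lambda$. By \eqref{eq:size} and Lemma \ref{lem:ideal}, for each $M$ we can choose $R$ so that
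\[
\E\,\RtoL(I_R)\le M/K+O(\sqrt M).
\]
Distinct short intervals are disjoint, so $\E\,\OPT(I_R)\ge(1-e^{-\lambda})M$. Letting $M\to\infty$ and then $\lambda\to\infty$ gives $\rho_k\le1/K$.

For the lower bound, fix an input with lengths in $[1,k]$ and an optimal solution of size $n$. Let $a(t)$ be the expected size of the selection at time $t$. An interval that has not arrived by time $t$ arrives at rate $1/(1-t)$, and its arrival is a creation if it overlaps no selected interval. In expectation $(1-t)n$ optimal intervals have not arrived by time $t$, and each selected interval overlaps at most $K$ of them. Hence
\[
a'(t)\ge n-\frac{K\,a(t)}{1-t},\qquad\text{that is,}\qquad\left(\frac{a(t)}{(1-t)^K}\right)'\ge\frac n{(1-t)^K}.
\]
Integrating gives $a(t)\ge n(1-t)\left(1-(1-t)^k\right)/k$. Choosing $t$ with $(1-t)^k=1/K$, we get $a(1)\ge a(t)\ge nK^{-1-1/k}$.
\end{proof}

We remark that identical intervals are not essential, here or in the next section. If the copies are shifted by sufficiently small distinct amounts, the only effect is on which copy of a selected interval is kept.

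\section{Revoke-to-the-Left on intervals of arbitrary length}

Theorem \ref{thm:bounded} implies that the competitive ratio is $0$ when the lengths are unrestricted. We now determine how the worst case grows with \OPT.

\begin{theorem}\label{thm:general}
In the random order model, every input $I$ satisfies $\RtoL(I)\ge\OPT(I)^{2/3}/26$. Conversely, there is a constant $C$ such that for every $n\ge1$ some input $I$ has $\OPT(I)=n$ and $\RtoL(I)\le Cn^{2/3}$.
\end{theorem}

We begin with the lower bound. The idea is that a small selection leaves most of space and time free of right endpoints, and in such a region two optimal intervals arriving from right to left force a creation.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:general}]
Let $I$ be nonempty, $n=\OPT(I)$ and $A=\RtoL(I)\ge1$. Put $m=\lceil16A\rceil\le17A$ and $g=\lfloor n/m\rfloor$. It suffices to show
\begin{equation}\label{eq:group}
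g(g-1)\le32A,
\end{equation}
because then $n<m(g+1)\le17A(\sqrt{32A}+2)\le(26A)^{3/2}$. We may assume $g\ge2$.

Split the leftmost $mg$ intervals of an optimal solution into $m$ \emph{groups} of $g$ consecutive intervals. The \emph{zone} of a group is $(s,f]$, where $s$ is its smallest left endpoint and $f$ its largest right endpoint. The zones are disjoint. Split the period $(0,1/2]$ into $m$ \emph{slots} of length $\delta=1/(2m)$. A \emph{box} is a pair of a zone and a slot. It is \emph{visited} if at some time in the slot a selected interval has its right endpoint in the zone.

Follow a created interval through its successive replacements, as in the predecessor traces of \cite{BK24}. Its right endpoint never moves right, so it visits fewer than $2m$ boxes. Hence the expected number of visited boxes is at most $2mA$.

Fix a box, and let $v$ be the probability that it is visited. Let $O$ and $O'$ be members of its group, with $O$ left of $O'$. Consider the \emph{reduced run}, in which these two are deleted and all other arrival times are kept. Let $U$ be the event that the reduced run does not visit the box. It is independent of the arrival times of $O$ and $O'$. If both arrive after time $1/2$, the reduced run and the actual run agree until then. Thus $v\ge(1-\Pr[U])/4$. Let $F(O,O')$ be the event that $U$ holds and both intervals arrive in the slot, $O'$ first. Then
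\[
\Pr[F(O,O')]\ge(1-4v)\,\delta^2/2 .
\]

We claim that on this event the arrival of $O$ is a creation. By Lemma \ref{lem:left}, until $O$ arrives the two runs select the same intervals with right endpoint less than $f(O')$. None of these ends in the zone during the slot. So neither $O'$ nor $O$ is blocked on arrival. An interval that revoked $O'$ between the two arrivals would end in $(s(O'),f(O')]$. It would also be accepted in the reduced run, contradicting $U$. So $O'$ is still selected when $O$ arrives. Now an interval revoked by $O$ would either end in $[f(O),f(O'))$, which is inside the zone, or overlap the selected interval $O'$. Both are impossible, which proves the claim.

On $U$, no third member of the group arrives in the slot, since it would either be accepted in the reduced run or be blocked by an interval ending in the zone. So the events $F(O,O')$ for the $\binom g2$ pairs are disjoint. Different boxes account for different creations, and summing over the $m^2$ boxes gives
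\[
A\ge\binom g2\frac{\delta^2}2\,(m^2-8mA)\ge\binom g2\frac1{8m^2}\cdot\frac{m^2}2=\frac{g(g-1)}{32},
\]
which is \eqref{eq:group}.
\end{proof}

For the upper bound, we would like each long interval to cover about $n^{1/3}$ short ones. The obstacle is the exponential factor in the proof of Theorem \ref{thm:bounded}: tokens expose cells, and insertions at exposed cells add tokens. We stop this growth by attaching on the left a \emph{pump}, which steadily draws tokens out of the rest of the input.

The pump is based on the \emph{discrete Hammersley process} of rate $\mu$. It starts from $H_0=H_1=\dots=0$. Each site $i\ge1$ has an independent Poisson clock of rate $\mu$, and when it rings,
\begin{equation}\label{eq:ham}
H_h\leftarrow\max\{H_h,\ H_{i-1}+1\}\qquad\text{for all }h\ge i .
\end{equation}
The differences $H_i-H_{i-1}$ stay in $\{0,1\}$. The following lemma is an application of the method of sources and sinks \cite{CG05,BEGG15,Ger23}.

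\begin{lemma}\label{lem:burke}
Let $\mu$ be large and let $P\ge100\mu$ be an integer. The discrete Hammersley process of rate $\mu$ can be coupled with a Poisson process $\Pi$ of rate $\mu$ on $[0,1]$ so that, with probability $1-e^{-\Omega(\mu)}$, $H_P$ jumps at every point of $\Pi$.
\end{lemma}

\begin{proof}
We run two more processes with the same clocks and rule \eqref{eq:ham}. In $H^a$, the initial differences are independent fair bits and $H^a_0=0$. In $H^b$, the initial values are $0$ and $H^b_0$ is an independent Poisson counting process of rate $\mu$. At each of its jumps we set $H^b_h\leftarrow\max\{H^b_h,H^b_0\}$ for all $h$. The updates commute with taking maxima. So $H^*=\max\{H^a,H^b\}$ starts like $H^a$ and follows the same rules as $H^b$.

We show by induction on $i$ that the jumps of $H^*_i$ form a Poisson process of rate $\mu$. This holds for $i=0$. The jumps of $H^*_{i-1}$, the clock at $i$, and the initial value of $z=H^*_i-H^*_{i-1}$ are independent. When $z=0$, $H^*_i$ jumps if $H^*_{i-1}$ jumps, which keeps $z=0$, or if clock $i$ rings, which sets $z=1$. When $z=1$, $H^*_i$ does not jump, and a jump of $H^*_{i-1}$ sets $z=0$. So the generator of $z$ on the states $0,1$ is $G_0+G_1$, where
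\[
G_0=\mu\begin{pmatrix}-2&0\\1&-1\end{pmatrix},\qquad
G_1=\mu\begin{pmatrix}1&1\\0&0\end{pmatrix},
\]
and $G_1$ lists the transitions at which $H^*_i$ jumps. The initial law $\pi=(\frac12,\frac12)$ satisfies $\pi G_0=-\mu\pi$ and $\pi G_1=\mu\pi$. Hence the density of the jump times being exactly $t_1<\dots<t_r$ is
\[
\pi\,e^{t_1G_0}G_1\,e^{(t_2-t_1)G_0}G_1\cdots G_1\,e^{(1-t_r)G_0}\,\mathbf 1=\mu^re^{-\mu},
\]
as required. Let $\Pi$ be the set of jump times of $H^*_P$.

By induction over the updates, $H^b_P(1)\le H^b_0(1)+\Lambda$, where $\Lambda$ is the length of a longest increasing sequence of rings at the sites $1,\dots,P$. By \eqref{eq:lis} and Chernoff bounds, with probability $1-e^{-\Omega(\mu)}$,
\[
H^b_P(1)\le2\mu+3\sqrt{P\mu}\le0.32P\qquad\text{and}\qquad H^a_P(0)\ge0.4P .
\]
In that case $H^a_P=H^*_P$ throughout $[0,1]$.

It remains to see that $H_P$ jumps whenever $H^a_P$ does. Let $S$ and $S^a$ be the sets of sites in $[1,P]$ with difference $1$ in $H$ and $H^a$. A ring at $i\le P$ removes from each set its least element in $[i,P]$, if there is one, and then adds $i$. This preserves the inclusion $S\subseteq S^a$, which holds initially. The value at $P$ jumps exactly when the set has no element in $[i,P]$, and if this holds for $S^a$ then it holds for $S$.
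\end{proof}

Let $L$ be a large integer, $\mu=256L^2$ and $Q=200\mu$. We use the construction of the previous section with $K=2$. The \emph{pump} consists of the cells $1,\dots,Q$, each forming its own block and having rate $\mu$. It is followed by the \emph{main part}, which consists of $L^2$ blocks of $L$ cells, each cell having rate $1$. Thus $b=Q+L^2$ and $M=Q+L^3$.

If a pump cell $j$ satisfies $p_{i-1}<j<p_i$, then $\beta(p_{i-1})<\beta(j)<\beta(p_i)$. So a pump cell is never exposed, and \eqref{eq:pull} applies to it with $d=1$. Call an arrival in the ideal run a \emph{tick} if it increases $Z(Q)$, necessarily by $1$. From now on, a \emph{slot} is one of $32L$ equal consecutive parts of the period $(0,1]$.

\begin{lemma}\label{lem:pump}
With probability $1-e^{-\Omega(L)}$, every slot contains at least $4L$ ticks.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:settle}, the evolution of the positions that are at most $Q$ does not depend on the blocks and arrivals beyond $Q$. These positions determine $Z(Q)$. So, to study the ticks, we may replace the main part by $Q$ more one-cell blocks of rate $\mu$. Then at least $Q$ intervals are selected at all times, and $p_i=2i-H_i$. If $z_i=0$, exactly one cell lies strictly between $p_{i-1}$ and $p_i$, and by \eqref{eq:labels} an arrival there performs the update \eqref{eq:ham}. If $z_i=1$, there is no such cell, and \eqref{eq:ham} would have no effect. Hence $(H_i)_{i\le Q}$ is a discrete Hammersley process of rate $\mu$.

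A Poisson process of rate $\mu$ has $8L$ points in a slot on average, and fewer than $4L$ with probability at most $e^{-L}$. By Lemma \ref{lem:burke} and a union bound, with probability $1-e^{-\Omega(L)}$ every $H_i$ with $Q/2\le i\le Q$ increases by at least $4L$ in every slot.

Given a slot, let $i$ be the last index with $p_i\le Q$ at its start. Then $Q/2\le i\le Q$, and $Z(Q)=H_i$ at that moment. At the end of the slot we still have $p_i\le Q$, so $Z(Q)\ge H_i$. Thus $Z(Q)$ has increased by at least $4L$.
\end{proof}

\begin{proposition}\label{prop:main}
With probability $1-e^{-\Omega(L)}$, the ideal run ends with at most $4L$ tokens in the main part.
\end{proposition}

\begin{proof}
For $x\ge Q$ put $Y(x)=Z(x)-Z(Q)$, so that the main part carries $Y(M)$ tokens. By \eqref{eq:pull}, a tick replaces $Y(x)$ by $\max\{Y(x)-1,0\}$, and any other arrival in the pump leaves $Y$ unchanged. Arrivals in the main part act on $Y$ as they act on $Z$ in Proposition \ref{prop:tokens}.

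Consider a slot that starts at time $u$, and a time $t$ in it. Let $T_t$ and $B_t$ be the numbers of ticks and insertions during $(u,t]$. Let $\Lambda_t(x)$ be the length of a longest increasing sequence during $(u,t]$ in the cells $Q+1,\dots,x$. Induction over the arrivals gives
\begin{equation}\label{eq:slot}
Y_t(x)\le\max\{Y_u(M)-T_t,\ 0\}+2\Lambda_t(x)+2B_t .
\end{equation}
Call the slot \emph{good} if the following hold.
\begin{enumerate}
\item[(a)] It contains at least $4L$ ticks.
\item[(b)] At its end, $\Lambda_t(M)<L$.
\item[(c)] It contains fewer than $L$ insertions that find $Y(M)\le8L$ on arrival.
\end{enumerate}
Condition (a) is covered by Lemma \ref{lem:pump}. The main part expects $L^2/32$ arrivals in a slot, so by \eqref{eq:lis} condition (b) fails with probability at most $(e^2/32)^L$. Only short intervals of the main part expose cells. Each carries a token and exposes at most $2L$ cells. So the insertions counted in (c) occur at rate at most $16L^2$, and their number is stochastically dominated by $\mathrm{Poisson}(L/2)$. Altogether, all slots are good with probability $1-e^{-\Omega(L)}$.

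Suppose that a good slot starts with $Y_u(M)\le4L$. As long as all its insertions have been of the kind counted in (c), \eqref{eq:slot} gives $Y_t(M)\le4L+2L+2L$, so the next insertion is of that kind too. Hence $B_t<L$ throughout the slot. At its end, (a), (b) and \eqref{eq:slot} give $Y_t(M)\le4L$. Since $Y_0(M)=0$, the proposition follows by induction over the slots.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:general}]
A pump cell carries at most one token. By \eqref{eq:size} and Proposition \ref{prop:main}, with probability $1-e^{-\Omega(L)}$ the ideal run ends with at most $(b+Q+4L)/2=O(L^2)$ intervals. It never has more than $M=O(L^3)$. So by Lemma \ref{lem:ideal} we can choose $R$ with $\E\,\RtoL(I_R)=O(L^2)$.

Each of the $L^3$ short intervals of the main part is present in $I_R$ independently with probability $1-1/e$. So for large $L$ we have $\OPT(I_R)\ge L^3/2$ with probability at least $1/2$. Hence some outcome $I$ of $I_R$ satisfies
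\[
\OPT(I)\ge L^3/2\qquad\text{and}\qquad\RtoL(I)=O(L^2).
\]

For large $n$, take $L=\lceil(2n)^{1/3}\rceil$. While $\OPT(I)>n$, delete all copies of the interval with the largest right endpoint. Each deletion lowers $\OPT(I)$ by at most $1$, and by Lemma \ref{lem:left} it does not increase $\RtoL(I)$. We end with $\OPT(I)=n$ and $\RtoL(I)=O(n^{2/3})$. The finitely many remaining values of $n$ are covered by enlarging $C$.
\end{proof}

\end{document}
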